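\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,esint,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\dd{\,\mathrm{d}}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[An ODE for MMOT with singular costs]{An ODE characterisation of multi-marginal optimal transport with singular costs, with estimates uniform in the regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
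We study the differential equation of Nenna and Pass, which follows the potentials of entropic multi-marginal optimal transport along a family of pairwise costs. They proved it well posed for finitely supported marginals and finite costs, with a convexity constant exponentially small in the inverse of the regularization parameter $\eta$. We first prove well posedness for arbitrary marginals and for costs that may be infinite, under a non-concentration condition whose constant is sharp. We then consider the untruncated Coulomb cost, together with some other Riesz costs and all smooth costs, for a broad class of densities. We show that the Hessian in the equation is bounded below, and that the length of the trajectory is bounded above, by constants independent of $\eta$ and polynomial in the number of marginals. As $\eta\to0$, the whole trajectory converges at rate $\sqrt{\eta\log(1/\eta)}$ to an absolutely continuous curve of Kantorovich potentials.
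\end{abstract}

\maketitle

\section{Introduction}

Multi-marginal optimal transport asks for the cheapest coupling of $m$ given probability measures $\mu^1,\dots,\mu^m$. One minimizes
\[
\gamma\mapsto\int c(x^1,\dots,x^m)\dd\gamma
\]
over the probability measures $\gamma$ with these marginals. The cost is often a sum of pair interactions, $c=\sum_{i<j}w(x^i,x^j)$. The quadratic interaction leads to Wasserstein barycenters \cite{AC}, and the Coulomb interaction $w(x,y)=1/|x-y|$ to the strongly correlated limit of density functional theory \cite{BDG,CFK}. For computations one usually adds $\eta>0$ times the relative entropy of $\gamma$.

Nenna and Pass \cite{NP} proposed to solve the regularized problem by continuation. They multiply every interaction not involving $x^1$ by a parameter $\epsilon\in[0,1]$, so that at $\epsilon=0$ the problem splits into two marginal problems. Their main theorem \cite[Theorem 12]{NP} says that the dual potential is $C^1$ in $\epsilon$ and is the unique solution of a Cauchy problem. It assumes equal marginals with finite support and a finite symmetric interaction. Hiew, Nenna and Pass \cite{HNP} treated general finite costs and additional linear constraints, again for discrete marginals. Semi-discrete versions are studied in \cite{CNOP}.

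The theorem of \cite{NP} has two limitations. First, it covers the Coulomb cost only after truncation. Truncation changes the regularized problem, whose solution charges every neighbourhood of the diagonal when the marginals are equal and continuous. Second, the equation involves the inverse of a Hessian, and the lower bound obtained for this Hessian is exponentially small in $1/\eta$ and in $m$. It also tends to zero when the grid is refined. The theorem therefore gives no control of the trajectory in the limits that the method is meant to approximate.

This paper addresses both points. Theorem \ref{thm:ode} gives well posedness in $L^\infty$, and analyticity in $\epsilon$, for arbitrary marginals and for interactions with values in $[0,+\infty]$. It contains the theorem of \cite{NP}. For the Coulomb cost, the interpolation of \cite{NP} works for all marginals without atoms. A second interpolation with the same endpoints works whenever all atoms have mass less than $1/m$, and this threshold cannot be improved.

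Our main result, Theorem \ref{thm:uniform}, is quantitative. Take for instance the Coulomb cost in $\R^3$ and a density which is either bounded above and below on a bounded Lipschitz domain, or comparable to $e^{-\alpha|x|}$. Then the following hold in $L^2$, with $C$ independent of $m$, $\epsilon$ and $\eta\le1$.
\begin{itemize}
\item The Hessian along the trajectory is at least $1/(Cm^2)$.
\item The curve described by each potential for $a\le\epsilon\le b$ has length at most $Cm^{3/2}(b-a)^{1/3}$.
\item This curve stays within $Cm\sqrt{\eta\log(m/\eta)}$ of a curve of Kantorovich potentials of the unregularized problems.
\end{itemize}
These bounds hold up to $\epsilon=0$, where the repulsion among $x^2,\dots,x^m$ disappears and these particles may collide.

Let us describe the closest earlier work. For bounded costs and general marginals, Carlier and Laborde \cite{CL} inverted the linearized optimality system by the Fredholm alternative, and we follow their scheme; see also \cite{DLP} for smooth dependence on a bounded cost when $m=2$. The new ingredient in Theorem \ref{thm:ode} is an a priori bound for unbounded costs. The existence of possibly unbounded potentials goes back to Chayes, Chayes and Lieb \cite{CCL}, and the threshold $1/m$ is known for the unregularized repulsive problem from Colombo, Di Marino and Stra \cite{CDS}.

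For two marginals, convexity estimates that survive as $\eta\to0$ were obtained by Delalande \cite{Del} for the quadratic cost and by Chizat, Delalande and Va\v skevi\v cius \cite{CDV} for semiconcave costs. For smooth costs and log-concave densities, our Hessian bound is essentially theirs, after grouping $m-1$ of the variables. The Coulomb cost is not semiconcave, and our proof uses only an upper bound on the Laplacian of the cost. The idea of differentiating the potentials in $\eta$ and using such an estimate is in \cite{Del}. That of integrating a variance inequality along a path comes from the stability theory of Delalande and M\'erigot \cite{DM}. Convergence of the potentials as $\eta\to0$, along subsequences and without a rate, is due to Nutz and Wiesel \cite{NW} and, for the Coulomb cost, to Lelotte \cite{Lel}. Lelotte also showed that the regularized Coulomb potentials are superharmonic. We combine this property with a Cram\'er--Rao inequality, in the spirit of Mermin \cite{Mer}, and with an averaging argument of the kind used for Coulomb gases by Thoma \cite{Tho}.

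Section \ref{sec:mmot} proves the a priori bound and constructs the potentials. Section \ref{sec:ode} sets up the ODE and shows that it is well posed. Section \ref{sec:uniform} contains the uniform estimates and an application to the discretized equation. Derivative formulas are collected in the appendix.

\section{Multi-marginal optimal transport and entropic regularization}\label{sec:mmot}

Let $m\ge2$ and let $\mu^i$ be Borel probability measures on Polish spaces $X^i$. We write $\mu=\otimes_i\mu^i$, $\mu^{-i}=\otimes_{j\ne i}\mu^j$, and $\Pi$ for the set of couplings. For a family of functions $v=(v^i)$ we put $\Sigma v=\sum_iv^i(x^i)$. Given a measurable cost $c$ with values in $[0,+\infty]$, the transport problem and its dual are
\begin{equation}\label{eq:mmot}
\inf_{\gamma\in\Pi}\int c\dd\gamma
\qquad\text{and}\qquad
\sup\Big\{\sum_i\int\phi^i\dd\mu^i\;\Big|\;\phi^i\in L^1(\mu^i),\ \Sigma\phi\le c\Big\}.
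\end{equation}
Maximizers of the second problem are called \emph{Kantorovich potentials}. With $H_\mu$ the entropy relative to $\mu$, the regularized problem is
\begin{equation}\label{eq:reg}
\inf_{\gamma\in\Pi}\Big\{\int c\dd\gamma+\eta H_\mu(\gamma)\Big\}.
\end{equation}
We call bounded functions $\phi^1,\dots,\phi^m$ \emph{potentials} for \eqref{eq:reg} if
\begin{equation}\label{eq:gibbs}
\gamma=G\mu,\qquad G=e^{(\Sigma\phi-c)/\eta},
\end{equation}
belongs to $\Pi$. Equivalently, they maximize the concave functional
\[
D(\phi)=\sum_i\int\phi^i\dd\mu^i-\eta\int e^{(\Sigma\phi-c)/\eta}\dd\mu
\]
among bounded functions. In that case the objective of \eqref{eq:reg} at any $\gamma'\in\Pi$ equals $\sum_i\int\phi^i\dd\mu^i+\eta H_\gamma(\gamma')$. Hence $\gamma$ is the unique minimizer, and the minimum is $\sum_i\int\phi^i\dd\mu^i$, which is therefore nonnegative. Potentials are \emph{normalized} if $\int\phi^i\dd\mu^i=0$ for $i\ge2$. We use the known fact that potentials exist whenever $c$ is bounded \cite{CL,DMG}.

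\subsection{Singular pairwise costs}
From now on
\[
c=\sum_{i<j}w_{ij}(x^i,x^j),\qquad w_{ij}:X^i\times X^j\to[0,+\infty],
\]
and $w_{ji}(y,x)=w_{ij}(x,y)$. Interactions that are merely bounded below reduce to this case by adding constants. Define
\[
\delta(R)=\max_{i\ne j}\sup_{x\in X^i}\mu^j\big(\{w_{ij}(x,\cdot)>R\}\big),\qquad
\delta_\infty=\lim_{R\to\infty}\delta(R).
\]
For bounded interactions $\delta_\infty=0$. For the Coulomb interaction on $\R^d$, $\delta_\infty$ is the largest mass of an atom of one of the marginals.

Suppose that $\delta(R)<1/m$. Fix $x^i$ and choose the other coordinates one at a time. At each step, the points whose interaction with an earlier coordinate exceeds $R$ have measure less than $1-1/m$. Thus
\begin{equation}\label{eq:greedy}
m^{-m}e^{-\binom m2R/\eta}\le\int e^{-c/\eta}\dd\mu^{-i}\le1\qquad\text{for all }i\text{ and }x^i.
\end{equation}

We will often single out one variable. Given potentials and an index $i$, write $x=x^i$ and $y=(x^j)_{j\ne i}$, and let $\nu$ be the law of $y$ under $\gamma$. Let $W(x,y)=\sum_{j\ne i}w_{ij}(x,x^j)$ and
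\begin{equation}\label{eq:p}
Z(y)=\int e^{(\phi^i(x)-W(x,y))/\eta}\dd\mu^i(x),\qquad
p(x,y)=\frac{e^{(\phi^i(x)-W(x,y))/\eta}}{Z(y)}.
\end{equation}
The function $Z$ lies between two positive constants, by the same counting as above. We have $\gamma=p\,\mu^i\otimes\nu$, and the $i$th marginal constraint reads
\begin{equation}\label{eq:schr}
e^{-\phi^i(x)/\eta}=\int\frac{e^{-W(x,y)/\eta}}{Z(y)}\dd\nu(y)\qquad\text{for $\mu^i$-a.e. }x.
\end{equation}

\begin{lemma}\label{lem:osc}
Suppose that $\delta(R)\le\delta<1/m$ for some $R\ge0$. There is $K=K(m,\delta)$ such that the essential oscillation of any potential $\phi^i$ is at most $K(R+\eta)$. Normalized potentials satisfy $\norm{\phi^i}_\infty\le K(R+\eta)$.
\end{lemma}

\begin{proof}
Put $\theta=1/m-\delta$. Let $q_i:(0,1)\to\R$ be the nonincreasing rearrangement of $\phi^i$, so that $\mu^i(\phi^i\ge q_i(t))\ge t$ and $\mu^i(\phi^i\le q_i(t))\ge1-t$.

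We first compare two quantiles. Take $0<t<1/m$ and an ordering $i_0,\dots,i_{m-1}$ of the indices. Choose $x^{i_0},x^{i_1},\dots$ in turn, requiring that $\phi^{i_l}(x^{i_l})\ge q_{i_l}(l\delta+t)$ and that the interactions of $x^{i_l}$ with the $l$ earlier points be at most $R$. Each step leaves a set of measure at least $t$. Since $\gamma$ has mass one,
\[
\sum_{l=0}^{m-1}q_{i_l}(l\delta+t)\le\binom m2R+m\eta\log\frac1t.
\]
Summing over the $m$ cyclic orderings and integrating in $t$ gives
\[
\sum_{i}\sum_{l=0}^{m-1}\int_0^{1/m}q_i(l\delta+t)\dd t\le M:=\binom m2R+m\eta(1+\log m).
\]
If $l\delta$ is replaced by $l/m$, no term increases, and the left side becomes $\sum_i\int\phi^i\dd\mu^i\ge0$. Hence
\begin{equation}\label{eq:value}
0\le\sum_i\int\phi^i\dd\mu^i\le M,
\end{equation}
and the total decrease is at most $M$. Fix $i$, and set $a=q_i(1/m)$ and $b=q_i(1-1/m)$. As $l\delta\le l/m-\theta$ for $l\ge1$,
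\begin{equation}\label{eq:quantiles}
M\ge\int_{1/m}^1\big(q_i(t-\theta)-q_i(t)\big)\dd t=\int_\delta^{1/m}q_i-\int_{1-\theta}^1q_i\ge\theta(a-b).
\end{equation}

We now bound $\phi^i$ in terms of $a$ and $b$. Put $R'=(m-1)R$. Every section of $\{W>R'\}$, in either variable, has measure at most $(m-1)\delta\le1-1/m-\theta$ for $\mu^i$, respectively $\nu$. Since $\mu^i(\phi^i\ge b)\ge1-1/m$, we get $Z\ge\theta e^{(b-R')/\eta}$. By \eqref{eq:schr},
\[
\phi^i\ge b-R'-\eta\log(1/\theta).
\]
Next let $T=2e^{a/\eta}/\theta$. On $\{\phi^i\le a,\ Z>T\}$ we have $p\le\theta/2$, so this set has $\gamma$-measure at most $\theta/2$. Since $\mu^i(\phi^i\le a)\ge1-1/m$, it follows that $\nu(Z\le T)\ge1-1/m-\theta/2$. For each $x$, the set $\{Z\le T,\ W(x,\cdot)\le R'\}$ therefore has $\nu$-measure at least $\theta/2$. By \eqref{eq:schr},
\[
\phi^i\le a+R'+2\eta\log(2/\theta).
\]
Together with \eqref{eq:quantiles}, these inequalities bound the oscillation. The last assertion follows from \eqref{eq:value}.
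\end{proof}

\begin{proposition}\label{prop:exist}
If $\delta_\infty<1/m$, normalized potentials exist and are unique. Moreover, bounded functions $v^1,\dots,v^m$ with $\Sigma v=0$ $\mu$-a.e. on $\{c<\infty\}$ are a.e. constant.
\end{proposition}

\begin{proof}
Let $\phi_n$ be normalized potentials for the interactions $\min(w_{ij},n)$, and $D_n$ the corresponding dual functional. By Lemma \ref{lem:osc} the $\phi_n$ are uniformly bounded, so a subsequence converges weakly in $L^2$ to a bounded $\phi$. On a ball of $L^\infty$ the functional $D$ is concave and $L^2$-continuous, hence weakly upper semicontinuous. Since $D\ge D_n$, for every bounded $\psi$ we have
\[
D(\phi)\ge\limsup D_n(\phi_n)\ge\lim D_n(\psi)=D(\psi).
\]
This proves existence. If $v$ is as in the statement, then $\phi+tv$ are potentials for every $t\in\R$. Their oscillations are bounded independently of $t$ by Lemma \ref{lem:osc}, so each $v^i$ is constant. Uniqueness of the normalized potentials now follows from that of $\gamma$.
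\end{proof}

\begin{remark}[The threshold]\label{rem:threshold}
Take the Coulomb cost and equal marginals having a single atom, of mass exactly $1/m$, at the origin. Then $\delta_\infty=1/m$. Under a coupling of finite cost, the number of particles at the origin is at most one and has mean one, so it equals one almost surely. But a measure \eqref{eq:gibbs} with finite $\phi^i$ charges configurations with no particle at the origin. So potentials do not exist.
\end{remark}

\section{An ODE characterisation for general marginals}\label{sec:ode}

Fix $\eta>0$ and consider, for $\epsilon\in[0,1]$, the costs
\[
c_\epsilon=\sum_{j\ge2}w_{1j}(x^1,x^j)+\sum_{2\le i<j}w^\epsilon_{ij}(x^i,x^j).
\]
Throughout this section we work in one of two cases.
\begin{enumerate}
\item[(L)] (Linear interpolation) $\delta_\infty=0$ and $w_{ij}^\epsilon=\epsilon w_{ij}$, where $0\cdot\infty=0$.
\item[(K)] (Kernel interpolation) $\delta_\infty<1/m$ and $e^{-w_{ij}^\epsilon/\eta}=1-\epsilon+\epsilon e^{-w_{ij}/\eta}$.
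\end{enumerate}
The first family is that of \cite{NP}. The second allows $w_{ij}=+\infty$ on a set of positive measure, as happens for hard cores and for the Coulomb cost with discrete marginals. In both cases $0\le w^\epsilon_{ij}\le w_{ij}$, so Proposition \ref{prop:exist} applies to every $c_\epsilon$.

\subsection{Formulation of the ODE problem}
The state space is the Banach space
\[
U=\Big\{(\phi^2,\dots,\phi^m)\;\Big|\;\phi^i\in L^\infty(\mu^i),\ \int\phi^i\dd\mu^i=0\Big\},
\]
with the pairing $\langle u,v\rangle=\sum_{i\ge2}\int u^iv^i\dd\mu^i$. As in \cite{NP}, we eliminate the first potential. For $\phi\in U$ set
\begin{equation}\label{eq:reduced}
\phi^1=-\eta\log\int e^{(\sum_{i\ge2}\phi^i-c_\epsilon)/\eta}\dd\mu^{-1},\qquad
\tilde\Phi(\phi,\epsilon)=-\int\phi^1\dd\mu^1.
\end{equation}
By \eqref{eq:greedy}, $\phi^1$ is bounded. The measure $G\mu$ of \eqref{eq:gibbs}, formed with $\phi^1,\dots,\phi^m$ and $c_\epsilon$, has first marginal $\mu^1$. Its other marginals are $G_i\mu^i$, where $G_i=\int G\dd\mu^{-i}$, and
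\[
\nabla_\phi\tilde\Phi(\phi,\epsilon)=(G_i-1)_{i\ge2}\in U;
\]
see Appendix \ref{app}. So $\nabla_\phi\tilde\Phi(\cdot,\epsilon)$ has exactly one zero $\phi(\epsilon)$, given by the normalized potentials for $c_\epsilon$. The Cauchy problem is
\begin{equation}\label{eq:ode}
\begin{cases}
\dfrac{\mathrm d\phi}{\mathrm d\epsilon}=-\big[D^2_{\phi,\phi}\tilde\Phi(\phi,\epsilon)\big]^{-1}\partial_\epsilon\nabla_\phi\tilde\Phi(\phi,\epsilon),\\[2mm]
\phi(0)=\phi_w.
\end{cases}
\end{equation}
Here $(\psi^j,\phi_w^j)$ are the normalized potentials of the two marginal problem with data $\mu^1,\mu^j,w_{1j}$. This is the correct initial value, as in \cite[Corollary 2]{NP}: integrating out one variable at a time shows that $\prod_{j\ge2}e^{(\psi^j(x^1)+\phi_w^j(x^j)-w_{1j})/\eta}\mu$ belongs to $\Pi$.

\subsection{Well posedness of the ODE}

\begin{lemma}\label{lem:invert}
For every $\phi\in U$ and every pairwise cost with $\delta_\infty<1/m$, the operator $D^2_{\phi,\phi}\tilde\Phi$ is an isomorphism of $U$.
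\end{lemma}

\begin{proof}
Let $A=\eta D^2_{\phi,\phi}\tilde\Phi$. By \eqref{eq:hess}, $A$ is the sum of multiplication by $(G_i)_{i\ge2}$ and an integral operator with bounded kernel. By \eqref{eq:greedy}, each $G_i$ lies between two positive constants. Thus $A$ extends to a self-adjoint Fredholm operator on $\prod_{i\ge2}L^2(\mu^i)$, and $v$ is bounded whenever $Av$ is. By \eqref{eq:form} and Proposition \ref{prop:exist}, the kernel of $A$ consists of the families of constants. So $A$ is a bijection of the mean zero subspace of $L^2$, and hence of $U$.
\end{proof}

In case (L), the function $e^{-c_\epsilon/\eta}$ need not converge uniformly as $\epsilon\to0$, so we need continuity in a weaker distance. Fix $R$ and $\delta<1/m$. Let $\mathcal W$ be the set of families of interactions with $\delta(R)\le\delta$, equipped with the pseudometric
\[
\dist(w,w')=\max_{i\ne j}\sup_{x\in X^i}\int\big|e^{-w_{ij}(x,\cdot)/\eta}-e^{-w'_{ij}(x,\cdot)/\eta}\big|\dd\mu^j.
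\]

\begin{lemma}\label{lem:cont}
The maps $\nabla_\phi\tilde\Phi$ and $D^2_{\phi,\phi}\tilde\Phi$ are continuous on $U\times\mathcal W$, the latter in the operator norms of both $L^\infty$ and $L^2$. The normalized potentials depend continuously in $L^\infty$ on $w\in\mathcal W$.
\end{lemma}

\begin{proof}
Let $\norm{F}_*=\max_l\norm{\int|F|\dd\mu^{-l}}_{L^\infty(\mu^l)}$. All the factors $e^{-w_{ij}/\eta}$ lie in $[0,1]$, so
\[
\norm{e^{-c/\eta}-e^{-c'/\eta}}_*\le\binom m2\dist(w,w').
\]
With \eqref{eq:greedy}, this shows that $\phi^1$ is continuous in $L^\infty$, and $G$ in $\norm{\cdot}_*$, as functions of $(\phi,w)$. The first assertion follows from \eqref{eq:hess}, using Schur's test for the $L^2$ norm. The second follows from Lemma \ref{lem:invert}, the implicit function theorem with a continuous parameter, and uniqueness of the zero of $\nabla_\phi\tilde\Phi$.
\end{proof}

\begin{theorem}\label{thm:ode}
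In both cases \emph{(L)} and \emph{(K)}, the curve $\epsilon\mapsto\phi(\epsilon)$ is the unique solution of \eqref{eq:ode} in $C([0,1];U)\cap C^1((0,1];U)$, and it is real analytic on $(0,1]$. It is real analytic on $[0,1]$ in case \emph{(K)}, and also in case \emph{(L)} if the $w_{ij}$ are bounded. In case \emph{(L)} it is $C^1$ on $[0,1]$ provided that
\begin{equation}\label{eq:ui}
\lim_{R\to\infty}\max_{i\ne j}\sup_x\int(w_{ij}(x,\cdot)-R)_+\dd\mu^j=0.
\end{equation}
\end{theorem}

\begin{proof}
The map $\epsilon\mapsto e^{-c_\epsilon/\eta}\in L^\infty(\mu)$ is a polynomial in case (K). In case (L) it is holomorphic for $\operatorname{Re}\epsilon>0$, and entire if the $w_{ij}$ are bounded. The gradient $\nabla_\phi\tilde\Phi$ is obtained from this map and from the $e^{\phi^i/\eta}$ by products, partial integrations and one inversion, which is allowed by \eqref{eq:greedy}. It is therefore analytic in $(\phi,\epsilon)$. By Lemma \ref{lem:invert} and the analytic implicit function theorem, $\phi(\epsilon)$ is analytic on the stated intervals. Differentiating $\nabla_\phi\tilde\Phi(\phi(\epsilon),\epsilon)=0$ gives the equation.

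In case (L), the distance between the interactions of $c_\epsilon$ and $c_0$ is at most $\epsilon R/\eta+\delta(R)$ for every $R$. It tends to zero with $\epsilon$, so Lemma \ref{lem:cont} gives continuity at $0$.

If $\chi$ is any solution in the stated class, then $\nabla_\phi\tilde\Phi(\chi(\epsilon),\epsilon)$ has zero derivative on $(0,1]$. By Lemma \ref{lem:cont} it tends to $\nabla_\phi\tilde\Phi(\phi_w,0)=0$ as $\epsilon\to0$. Hence it vanishes identically, and $\chi=\phi$.

Finally, assume \eqref{eq:ui}. Along the curve, the functions $\int\min(w_{ij},R)\,G\dd\mu^{-l}$ are continuous from $[0,1]$ to $L^\infty(\mu^l)$. Since $G$ is uniformly bounded, they converge uniformly as $R\to\infty$. By \eqref{eq:mixed}, the right side of the equation is continuous along the curve up to $\epsilon=0$. So $\phi$ is $C^1$ on $[0,1]$.
\end{proof}

\begin{remark}
For equal marginals and one symmetric interaction, the vector field in \eqref{eq:ode} is tangent to the subspace $\phi^2=\dots=\phi^m$. For finite supports and finite costs, its restriction to this subspace in case \emph{(L)} is the equation of \cite{NP}, up to the choice of the additive constant.
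\end{remark}

\section{Estimates uniform in the regularization}\label{sec:uniform}

In this section $X^i=\R^d$, the interpolation is linear, and $0<\eta\le1$. We make two standing assumptions.
\begin{enumerate}
\item (Costs) $w_{ij}(x,y)=|x-y|^{-s}+\beta_{ij}(x,y)$, where $\beta_{ij}\ge0$ is $C^2$ and is bounded together with its first and second derivatives. Either $0<s\le d-2$, or $s=0$ and $d$ is arbitrary. In the latter case the first term is the constant $1$.
\item (Marginals) Each $\mu^i$ has a density $\rho$ with $\kappa^{-1}\sigma1_\Omega\le\rho\le\kappa\sigma1_\Omega$, where $\sigma=e^{-V}$ is a probability density on $\R^d$ and $V$ is Lipschitz. Either $\Omega$ is a bounded connected open set with Lipschitz boundary, or $\Omega=\R^d$ and $\sigma$ satisfies a Poincar\'e inequality. The pair $(\Omega,V)$ may depend on $i$.
\end{enumerate}
The Coulomb cost in $\R^3$ corresponds to $s=1$ and $\beta_{ij}=0$. For bounded $\Omega$, the second assumption just says that $\rho$ is bounded above and below on $\Omega$.

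We write $C$ for constants depending only on $d$, $s$, $\kappa$, the $C^2$ bound on the $\beta_{ij}$ and the pairs $(\Omega,V)$ that occur. They do not depend on $\epsilon$, $\eta$ or $m$.

Mollifying $V$ changes it by a bounded function, which preserves the assumptions. So we take $V$ smooth, with $\nabla V$ and $D^2V$ bounded. Since $V$ is Lipschitz and $\sigma$ is integrable, $\sigma$ is bounded. Consequently \eqref{eq:ui} holds, $\delta_\infty=0$, and
\begin{equation}\label{eq:wint}
\sup_x\int w_{ij}(x,\cdot)\dd\mu^j\le C.
\end{equation}
Also $\int|V|\dd\mu^i\le C$, because a Poincar\'e inequality implies a finite second moment. We use the notation
\[
\norm{\xi}_\sigma^2=\int(|\xi|^2+|\nabla\xi|^2)\sigma\dd x,\qquad
\mathcal B=\{\xi\in C_c^\infty(\Omega;\R^d)\mid\norm{\xi}_\sigma\le1\},
\]
and note that $\norm{\xi\sqrt\sigma}_{H^1(\R^d)}\le C\norm{\xi}_\sigma$. The following inequality is classical; see \cite{CDHMM} for weighted versions. We recall the proof.

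\begin{lemma}\label{lem:div}
For $v\in L^2(\mu^i)$, we have $\Var_{\mu^i}(v)^{1/2}\le C\sup_{\xi\in\mathcal B}\int v\dv(\sigma\xi)\dd x$.
\end{lemma}

\begin{proof}
Let $\Omega$ be bounded and let $\bar v$ be the Lebesgue mean of $v$ on $\Omega$. Bogovskii's theorem \cite[Theorem III.3.1]{Gal} provides $F\in H^1_0(\Omega;\R^d)$ with $\dv F=v-\bar v$ and $\norm{F}_{H^1}\le C\norm{v-\bar v}_{L^2(\Omega)}$. It suffices to approximate $F/\sigma$ by test fields.

Let $\Omega=\R^d$. The operator $L=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(\sigma)$ \cite[Section 3.2]{BGL}, and its kernel consists of the constants. So $L(C_c^\infty)$ is dense among the functions of mean zero. For $f\in C_c^\infty$ and $\xi=\nabla f$ we have $\dv(\sigma\xi)=\sigma Lf$. The Poincar\'e inequality gives $\norm{\nabla f}_{L^2(\sigma)}\le C\norm{Lf}_{L^2(\sigma)}$. Bochner's identity
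\[
\int|D^2f|^2\sigma=\int(Lf)^2\sigma-\int D^2V(\nabla f,\nabla f)\,\sigma
\]
then gives $\norm{\xi}_\sigma\le C\norm{Lf}_{L^2(\sigma)}$. Let $Lf$ tend to $v-\int v\sigma$.
\end{proof}

\subsection{Bounds on the conditional laws}
Fix $\epsilon\in[0,1]$, $\eta$ and $i\in\{1,\dots,m\}$. We use the notation \eqref{eq:p} for the optimal plan $\gamma$ with cost $c_\epsilon$. Thus $W=\sum_{j\ne i}\epsilon_{ij}w_{ij}$, where $\epsilon_{ij}=1$ if $1\in\{i,j\}$ and $\epsilon_{ij}=\epsilon$ otherwise. We define $\phi^i$ at \emph{every} $x\in\R^d$ by \eqref{eq:schr}, so that
\begin{equation}\label{eq:mass}
\int p(x,y)\dd\nu(y)=1\qquad\text{for all }x\in\R^d.
\end{equation}
Because this identity also holds outside $\Omega$, no boundary terms will appear below.

For $\lambda,s>0$, the function $e^{-\lambda|z|^{-s}}$ is smooth, has bounded derivatives and vanishes to infinite order at $z=0$. So $\phi^i$, $p$ and $\sqrt p$ are $C^2$ in $x$, and \eqref{eq:mass} may be differentiated twice under the integral. For each $x$, $W(x,\cdot)$ is $\nu$-integrable by \eqref{eq:wint}. Set
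\[
u=\phi^i-\int\phi^i\dd\mu^i,\qquad
I(x)=\int|\nabla_x\log p|^2p\dd\nu=4\int|\nabla_x\sqrt p|^2\dd\nu.
\]
Thus $I$ is the Fisher information of the family of conditional laws $p(x,\cdot)\nu$. The relative entropy of any two of these laws is nonnegative, which means that
\begin{equation}\label{eq:jensen}
u(x')-u(x)\le\int\big(W(x',y)-W(x,y)\big)p(x,y)\dd\nu(y)\qquad\text{for all }x,x'\in\R^d.
\end{equation}

\begin{lemma}\label{lem:fisher}
We have $|u|\le Cm$ on $\R^d$. For every $\zeta\in H^1(\R^d)$,
\[
\int\zeta^2|\nabla u|^2\dd x\le Cm^2\norm{\zeta}_{H^1}^2,\qquad
\int\zeta^2I\dd x\le\frac{Cm}\eta\norm{\zeta}_{H^1}^2.
\]
\end{lemma}

\begin{proof}
Integrate \eqref{eq:jensen} in $x$ against $\mu^i$. Since $W\ge0$ and $\int p\dd\mu^i=1$, we get $u(x')\le\int W(x',y)\dd\nu\le Cm$. Jensen's inequality and \eqref{eq:wint} give $\eta\log Z\ge\int\phi^i\dd\mu^i-Cm$. Then \eqref{eq:schr} gives $u\ge-Cm$.

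Away from the origin, $\Delta|z|^{-s}=s(s+2-d)|z|^{-s-2}\le0$. Hence $\Delta_xW\le C_0m$ away from the poles, with $C_0$ depending only on $d$ and the bound on the $\beta_{ij}$. Taking the Laplacian of \eqref{eq:mass}, we find
\[
0=I+\frac1\eta\Big(\Delta u-\int\Delta_xW\,p\dd\nu\Big),
\qquad\text{so that}\qquad
0\le\eta I\le C_0m-\Delta u.
\]
Let $\zeta\in C_c^\infty$ and $A=\sup|u|$. Testing against $(A-u)\zeta^2\ge0$ gives
\[
\int\zeta^2|\nabla u|^2\le C_0m\int(A-u)\zeta^2+2\int(A-u)\zeta\,\nabla\zeta\cdot\nabla u,
\]
and the first estimate follows by Young's inequality. Testing against $\zeta^2$ then gives
\[
\eta\int\zeta^2I\le C_0m\int\zeta^2+2\int\zeta\,\nabla\zeta\cdot\nabla u\le Cm\norm{\zeta}_{H^1}^2.
\]
Both estimates extend to $H^1$ by Fatou's lemma.
\end{proof}

For $\xi\in\mathcal B$ define, $\gamma$-almost everywhere,
\[
S_\xi=\frac{\dv_x(\sigma\xi p)}{\rho p}=\frac{\dv(\sigma\xi)+\sigma\,\xi\cdot\nabla_x\log p}{\rho}.
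\]

\begin{lemma}\label{lem:CR}
For all $v\in L^2(\mu^i)$, $g\in L^2(\nu)$ and $f\in L^2(\gamma)$,
\[
\Var_{\mu^i}(v)^{1/2}\le C\sqrt{\frac m\eta}\,\norm{v(x)+g(y)-f(x,y)}_{L^2(\gamma)}+C\sup_{\xi\in\mathcal B}\Big|\int fS_\xi\dd\gamma\Big|.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fisher} with $\zeta=|\xi|\sqrt\sigma$,
\[
\int S_\xi^2\dd\gamma\le2\kappa\int\Big(\frac{(\dv(\sigma\xi))^2}\sigma+\sigma|\xi|^2I\Big)\dd x\le\frac{Cm}\eta.
\]
We have $S_\xi\dd\gamma=\dv_x(\sigma\xi p)\dd x\dd\nu$. Integrating first in $x$ gives $\int gS_\xi\dd\gamma=0$. Integrating first in $y$ and using \eqref{eq:mass} gives $\int vS_\xi\dd\gamma=\int v\dv(\sigma\xi)\dd x$. Hence
\[
\int v\dv(\sigma\xi)\dd x=\int(v+g-f)S_\xi\dd\gamma+\int fS_\xi\dd\gamma.
\]
We conclude by the Cauchy--Schwarz inequality and Lemma \ref{lem:div}.
\end{proof}

We will apply this with $f=\partial_\epsilon c_\epsilon$. To do so, we must control how often two particles come close when $\epsilon$ is small. Put $\ell(\epsilon)=\epsilon^{-(s+1)/(s+2)}$ if $s>0$, and $\ell(\epsilon)=1$ if $s=0$.

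\begin{lemma}\label{lem:pairs}
For $0<\epsilon\le1$ and $\xi\in\mathcal B$,
\[
\sum_{j\ne i}\int w_{ij}\dd\gamma\le Cm\,\epsilon^{-s/(s+2)},\qquad
\sum_{j\ne i}\int|\xi(x)|\,|\nabla_xw_{ij}|\dd\gamma\le Cm\,\ell(\epsilon).
\]
\end{lemma}

\begin{proof}
The $\beta_{ij}$ contribute at most $Cm$ to each sum, so we may assume $s>0$ and estimate only the singular part. For $\tau>0$ let
\[
N_\tau(x)=\sum_{j\ne i}\int1_{\{|x-x^j|<\tau\}}\,p(x,y)\dd\nu(y)\le m,
\qquad t=\Big(\frac{2d}{d-s}\Big)^{1/s}\tau.
\]
The mean of $|\cdot|^{-s}$ over $B(z,t)$ is at most $|z|^{-s}$, by superharmonicity. It is also at most the mean over $B(0,t)$, which is $\frac d{d-s}t^{-s}=\frac12\tau^{-s}$. Therefore
\[
|z|^{-s}-\fint_{B(z,t)}|\cdot|^{-s}\ge\tfrac12\tau^{-s}1_{\{|z|<\tau\}}.
\]
Average \eqref{eq:jensen} over $x'\in B(x,t)$ with respect to Lebesgue measure. Using $\epsilon_{ij}\ge\epsilon$, and Taylor's formula for the $\beta_{ij}$, we obtain
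\begin{equation}\label{eq:N}
\tfrac12\epsilon\tau^{-s}N_\tau(x)\le u(x)-\fint_{B(x,t)}u+Cmt^2.
\end{equation}

Let $\zeta\ge0$ be bounded and Lipschitz on $\R^d$, and let $F=\zeta\sigma$. By the symmetry of the ball,
\begin{align*}
\int F(x)\Big(u(x)-\fint_{B(x,t)}u\Big)\dd x
&=\frac12\fint_{B(0,t)}\int\big(F(x+h)-F(x)\big)\big(u(x+h)-u(x)\big)\dd x\dd h\\
&\le t^2\sup_{z\in\R^d}\int|\nabla F(x)|\,|\nabla u(x+z)|\dd x.
\end{align*}
Now $|\nabla F|\le C\sigma(\zeta+|\nabla\zeta|)$. Also $\int\sigma(x)|\nabla u(x+z)|^2\dd x\le Cm^2$, by Lemma \ref{lem:fisher} applied to a translate of $\sqrt\sigma$. So the last expression is at most $Cmt^2\norm{\zeta}_\sigma$. With \eqref{eq:N} and $N_\tau\le m$, this yields
\[
\int\zeta N_\tau\dd\mu^i\le Cm\norm{\zeta}_\sigma\min\big(1,\tau^{s+2}/\epsilon\big).
\]
For $q\in\{s,s+1\}$, integrating against $q\tau^{-q-1}\dd\tau$ on $(0,\infty)$ gives
\[
\sum_{j\ne i}\int\zeta(x)|x-x^j|^{-q}\dd\gamma\le Cm\norm{\zeta}_\sigma\,\epsilon^{-q/(s+2)}.
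\]
Take $(\zeta,q)=(1,s)$ and $(\zeta,q)=(|\xi|,s+1)$.
\end{proof}

\begin{lemma}\label{lem:entropy}
We have $H_\mu(\gamma)\le Cm\log(m/\eta)$.
\end{lemma}

\begin{proof}
By the chain rule, $H_\mu(\gamma)$ is the sum over $i$ of the mutual information between $x^i$ and $(x^j)_{j<i}$. Each term is at most the mutual information between $x^i$ and all the other variables, which is $\int\log p\dd\gamma$.

Let $\chi_y=\sqrt{\sigma p(\cdot,y)}$. Lemma \ref{lem:fisher} gives $\int\norm{\chi_y}_{H^1}^2\dd\nu\le Cm/\eta$. By Jensen's inequality for the probability measure $p(\cdot,y)\mu^i$ and the embedding $H^1(\R^d)\subset L^{2+2/d}$,
\[
\int\log(\chi_y^2)\,p\dd\mu^i\le d\log\Big(\kappa\int\chi_y^{2+2/d}\dd x\Big)\le C+(d+1)\log\norm{\chi_y}_{H^1}^2.
\]
Integrate against $\nu$ and apply Jensen's inequality again. Since $\log p=\log\chi_y^2+V$ and $m/\eta\ge2$, we get $\int\log p\dd\gamma\le C\log(m/\eta)$.
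\end{proof}

\subsection{Conditioning and length of the trajectory}
We now write $\phi_\eta(\epsilon)$ for the solution of \eqref{eq:ode}, and $\norm{\cdot}_2$ for the norm of $L^2(\mu^i)$. The function $e^{-c_\epsilon/\eta}\in L^\infty(\mu)$ is analytic in $\eta>0$. So the argument of Theorem \ref{thm:ode} shows that $\phi_\eta(\epsilon)$ is analytic in $\eta$ as well.

\begin{theorem}\label{thm:uniform}
Under the assumptions of this section, the following hold for all $0<\eta\le1$ and $2\le i\le m$.
\begin{enumerate}[(i)]
\item For all $\epsilon\in[0,1]$ and $v\in U$,
\[
\big\langle D^2_{\phi,\phi}\tilde\Phi(\phi_\eta(\epsilon),\epsilon)v,v\big\rangle\ge\frac1{Cm}\max_{j\ge2}\norm{v^j}_2^2\ge\frac{\langle v,v\rangle}{Cm^2}.
\]
\item The trajectory satisfies
\begin{align}
\int_a^1\norm{\partial_\epsilon\phi^i_\eta}_2^2\dd\epsilon&\le Cm^3a^{-s/(s+2)}&&(0<a\le1),\label{eq:energy}\\
\int_a^b\norm{\partial_\epsilon\phi^i_\eta}_2\dd\epsilon&\le Cm^{3/2}(b-a)^{1/(s+2)}&&(0\le a<b\le1).\label{eq:length}
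\end{align}
\item For each $\epsilon\in[0,1]$ there are Kantorovich potentials $\phi^1_0(\epsilon),\dots,\phi_0^m(\epsilon)$ for the cost $c_\epsilon$, independent of $\eta$, such that
\[
\norm{\phi^i_\eta(\epsilon)-\phi^i_0(\epsilon)}_2\le\int_0^\eta\norm{\partial_t\phi^i_t(\epsilon)}_2\dd t\le Cm\sqrt{\eta\log(m/\eta)}.
\]
The curve $\epsilon\mapsto\phi_0^i(\epsilon)$ is absolutely continuous from $[0,1]$ to $L^2(\mu^i)$, and it also satisfies \eqref{eq:energy} and \eqref{eq:length}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $i\ge2$, apply Lemma \ref{lem:CR} to $v^i$, with $f=0$ and $g=\sum_{j\ne1,i}v^j-\E[\Sigma v\,|\,x^1]$. By \eqref{eq:form}, this gives $\norm{v^i}_2^2\le Cm\langle D^2_{\phi,\phi}\tilde\Phi\,v,v\rangle$.

In the rest of the proof, $\Sigma$ includes the first potential.

(ii) Let $\epsilon>0$ and put
\[
\dot c=\sum_{2\le j<k}w_{jk}\in L^1(\mu),\qquad r=\Sigma\,\partial_\epsilon\phi-\dot c,\qquad e(\epsilon)=\int\dot c\dd\gamma.
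\]
The function $\dot c^2G$ is bounded, so $r\in L^2(\gamma)$. We have $\partial_\epsilon G=rG/\eta$ in $L^\infty(\mu)$. The marginals of $\gamma$ do not depend on $\epsilon$, so $r$ is orthogonal in $L^2(\gamma)$ to all bounded functions of one variable. Therefore
\[
e'(\epsilon)=\frac1\eta\int\dot c\,r\dd\gamma=-\frac1\eta\int r^2\dd\gamma.
\]
Since $p$ vanishes to infinite order at the poles, we may integrate by parts in $x$. By Lemma \ref{lem:pairs}, for $\xi\in\mathcal B$,
\[
\Big|\int\dot c\,S_\xi\dd\gamma\Big|=\Big|\iint\sigma\,\xi\cdot\nabla_x\dot c\;p\dd x\dd\nu\Big|\le Cm\,\ell(\epsilon).
\]
Apply Lemma \ref{lem:CR} with $v=\partial_\epsilon\phi^i$, $g=\sum_{j\ne i}\partial_\epsilon\phi^j$ and $f=\dot c$. Then $v+g-f=r$, the powers of $\eta$ cancel, and
\[
\norm{\partial_\epsilon\phi^i}_2^2\le-Cm\,e'(\epsilon)+Cm^2\ell(\epsilon)^2.
\]
We have $e(1)\ge0$, and $e(a)\le Cm^2a^{-s/(s+2)}$ by Lemma \ref{lem:pairs}. Also $\int_a^1\ell^2\le Ca^{-s/(s+2)}$. This proves \eqref{eq:energy}.

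If $b-a\le a$, then \eqref{eq:length} follows from \eqref{eq:energy} by the Cauchy--Schwarz inequality. Otherwise $b\le2(b-a)$, and we sum the previous case over the intervals $[2^{-k-1}b,2^{-k}b]$, $k\ge0$.

(iii) Fix $\epsilon\in[0,1]$, and now put $r=\Sigma\,\partial_\eta\phi-\log G$ and $h(\eta)=H_\mu(\gamma)$. Then $\partial_\eta G=rG/\eta$. As before, $r\in L^2(\gamma)$ is orthogonal to the functions of one variable, so
\[
h'(\eta)=\frac1\eta\int(1+\log G)\,r\dd\gamma=-\frac1\eta\int r^2\dd\gamma.
\]
The difference $\log G-\log p$ depends only on $y$. Hence, by \eqref{eq:mass},
\[
\int(\log G)\,S_\xi\dd\gamma=-\iint\sigma\,\xi\cdot\nabla_xp\dd\nu\dd x=0.
\]
Lemma \ref{lem:CR} with $f=\log G$ gives $\Var_{\mu^i}(\partial_\eta\phi^i)\le-Cm\,h'(\eta)$ for every $i$, including $i=1$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:entropy},
\[
\int_{\eta/2}^\eta\Var_{\mu^i}(\partial_t\phi_t^i)^{1/2}\dd t\le\sqrt{Cm\,\eta\,h(\eta/2)}\le Cm\sqrt{\eta\log(m/\eta)}.
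\]
Summing over dyadic intervals gives the same bound on $(0,\eta)$. In particular each $\phi^i_\eta-\int\phi_\eta^i\dd\mu^i$ converges in $L^2$ as $\eta\to0$, at the stated rate. The means vanish for $i\ge2$. The mean of $\phi^1_\eta$ is the value of \eqref{eq:reg}, which is nondecreasing in $\eta$ and is at least $\inf_\Pi\int c_\epsilon\dd\gamma$. So all the $\phi_\eta^i$ have limits $\phi_0^i$. These are bounded by Lemma \ref{lem:fisher}, and
\begin{equation}\label{eq:optimal}
\sum_i\int\phi_0^i\dd\mu^i\ge\inf_{\gamma\in\Pi}\int c_\epsilon\dd\gamma.
\end{equation}

We check admissibility. Since $\mu(\Sigma\phi_\eta-c_\epsilon>t)\le e^{-t/\eta}$ for $t>0$, we have $\Sigma\phi_0\le c_\epsilon$ $\mu$-almost everywhere. The cost is continuous with values in $[0,+\infty]$. Averaging over products of small balls, we see that the inequality holds whenever each $x^i$ is a Lebesgue point of $\phi_0^i$ in its domain $\Omega$. At all other points, which form a $\mu^i$-null set, we give $\phi^i_0$ a sufficiently negative constant value. Then $\Sigma\phi_0\le c_\epsilon$ everywhere. By \eqref{eq:optimal} and weak duality, $\phi_0$ is a maximizer in \eqref{eq:mmot}.

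Finally, the convergence is uniform in $\epsilon$, so the limit curve is continuous on $[0,1]$. It belongs to $H^1((a,1);L^2(\mu^i))$ and satisfies \eqref{eq:energy}, by weak lower semicontinuity. As above, this implies \eqref{eq:length}, and hence absolute continuity on $[0,1]$.
\end{proof}

\begin{remark}[Dependence on $\eta$]
By \eqref{eq:form}, the Hessian is at most $m/\eta$. Its condition number in $L^2$ is therefore at most $Cm^3/\eta$ along the trajectory.

The lower bound in \emph{(i)} has the best possible order in $\eta$. Take $m=2$, $s>0$, $\beta_{12}=0$ and bounded domains. For $i=1$, $\eta^2I(x^1)$ is the conditional variance of $\nabla_{x^1}w_{12}$ given $x^1$. The inverse of $z\mapsto\nabla|z|^{-s}$ is Lipschitz outside any ball centred at the origin. Hence $\int\Var(x^2\,|\,x^1)\dd\mu^1\le C\eta^2\int I\dd\mu^1\le C\eta$. So the quadratic form stays bounded as $\eta\to0$ on affine functions of mean zero.
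\end{remark}

\begin{remark}[Scope]
We do not claim that the powers of $m$, or the exponents in \emph{(ii)} and \emph{(iii)}, are optimal. The proof does not cover Riesz exponents $s>\max(0,d-2)$, and it does not provide a differential equation at $\eta=0$. As in \cite{NP}, evaluating the right side of \eqref{eq:ode} still requires $m$-fold integrals.
\end{remark}

\subsection{The discretized equation}
We end by returning to the finite dimensional equation used in computations. Suppose that the domains are bounded, and let $T_n$ round a point of $\R^d$ to the grid $n^{-1}\mathbb Z^d$. Let $\phi_{\eta,n}$ solve \eqref{eq:ode} for the finitely supported marginals $(T_n)_\#\mu^i$ and the finite interactions $\min(w_{ij},n)$.

\begin{corollary}
Fix $m$ and $\eta$. As $n\to\infty$, $\phi^i_{\eta,n}(\epsilon)\circ T_n$ converges to $\phi^i_\eta(\epsilon)$ in $L^\infty(\mu^i)$, uniformly in $\epsilon\in[0,1]$. For $n$ large enough, depending on $m$, $\eta$ and the data, the discrete Hessians satisfy Theorem \ref{thm:uniform}(i) with $2C$ in place of $C$.
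\end{corollary}

\begin{proof}
The functions $\phi^i_{\eta,n}\circ T_n$ are the normalized potentials for the marginals $\mu^i$ and the linear interpolation of
\[
w^{(n)}_{ij}(x,y)=\min\big(w_{ij}(T_nx,T_ny),n\big).
\]
The discrete Hessian form is the restriction of the corresponding continuous one to functions of $T_nx$. For every $t>0$, $w_{ij}^{(n)}\to w_{ij}$ uniformly on $\{|x-y|\ge t\}$, and $\sup_x\mu^j(B(x,t))\le Ct^d$. So for large $n$ the interpolated interactions lie in a fixed set $\mathcal W$, and they converge in $\mathcal W$ to those of $c_\epsilon$, uniformly in $\epsilon$. The latter form a compact subset of $\mathcal W$. Both claims now follow from Lemma \ref{lem:cont}.
\end{proof}

\appendix

\section{Second derivatives of \texorpdfstring{$\tilde\Phi$}{the reduced functional}}\label{app}

Let $\phi\in U$, and let $\gamma=G\mu$ be as in Section \ref{sec:ode}. Write $G_{ij}$ for the density of the $(i,j)$ marginal of $\gamma$ with respect to $\mu^i\otimes\mu^j$. Since $G_1=1$, conditional expectation under $\gamma$ is given by $\E[f\,|\,x^1]=\int fG\dd\mu^{-1}$.

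By \eqref{eq:reduced}, the derivative of $\phi^1$ in a direction $v\in U$ is $-\E[\Sigma v\,|\,x^1]$. So the derivative of $\tilde\Phi$ is $\int\Sigma v\dd\gamma=\langle(G_i-1)_i,v\rangle$, and that of $G$ is $G\,(\Sigma v-\E[\Sigma v\,|\,x^1])/\eta$. Integrating out all variables but one, we find
\begin{equation}\label{eq:hess}
\eta\,(D^2_{\phi,\phi}\tilde\Phi\,v)^i(x)=G_i(x)v^i(x)+\sum_{j\ge2}\int K_{ij}(x,z)v^j(z)\dd\mu^j(z),
\end{equation}
where
\[
K_{ij}(x,z)=1_{\{i\ne j\}}G_{ij}(x,z)-\int G_{1i}(x^1,x)G_{1j}(x^1,z)\dd\mu^1(x^1).
\]
The associated quadratic form is
\begin{equation}\label{eq:form}
\big\langle D^2_{\phi,\phi}\tilde\Phi\,v,v\big\rangle=\frac1\eta\int\big(\Sigma v-\E[\Sigma v\,|\,x^1]\big)^2\dd\gamma.
\end{equation}
This identity remains true when \eqref{eq:hess} is extended to all $v\in\prod_{i\ge2}L^2(\mu^i)$. In case (L), with $\dot c=\sum_{2\le j<k}w_{jk}$ and the convention that $\dot c\,G=0$ where $G=0$, the same computation gives
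\begin{equation}\label{eq:mixed}
(\partial_\epsilon\nabla_\phi\tilde\Phi)^i=-\frac1\eta\int\big(\dot c-\E[\dot c\,|\,x^1]\big)G\dd\mu^{-i}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier, Barycenters in the Wasserstein space, \emph{SIAM J. Math. Anal.} 43 (2011).

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BDG} G. Buttazzo, L. De Pascale and P. Gori-Giorgi, Optimal-transport formulation of electronic density-functional theory, \emph{Phys. Rev. A} 85 (2012).

\bibitem{CNOP} A. Cances, L. Nenna, D. Omarov and B. Pass, Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport, arXiv:2604.03780.

\bibitem{CL} G. Carlier and M. Laborde, A differential approach to the multi-marginal Schr\"odinger system, \emph{SIAM J. Math. Anal.} 52 (2020).

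\bibitem{CDHMM} K. Carrapatoso, J. Dolbeault, F. H\'erau, S. Mischler and C. Mouhot, Weighted Korn and Poincar\'e--Korn inequalities in the Euclidean space and associated operators, \emph{Arch. Ration. Mech. Anal.} 243 (2022).

\bibitem{CCL} J. T. Chayes, L. Chayes and E. H. Lieb, The inverse problem in classical statistical mechanics, \emph{Comm. Math. Phys.} 93 (1984).

\bibitem{CDV} L. Chizat, A. Delalande and T. Va\v skevi\v cius, Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings, arXiv:2407.01202.

\bibitem{CDS} M. Colombo, S. Di Marino and F. Stra, Continuity of multimarginal optimal transport with repulsive cost, \emph{SIAM J. Math. Anal.} 51 (2019).

\bibitem{CFK} C. Cotar, G. Friesecke and C. Kl\"uppelberg, Density functional theory and optimal transportation with Coulomb cost, \emph{Comm. Pure Appl. Math.} 66 (2013).

\bibitem{Del} A. Delalande, Nearly tight convergence bounds for semi-discrete entropic optimal transport, \emph{Proc. AISTATS}, 2022.

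\bibitem{DM} A. Delalande and Q. M\'erigot, Quantitative stability of optimal transport maps under variations of the target measure, \emph{Duke Math. J.} 172 (2023).

\bibitem{DMG} S. Di Marino and A. Gerolin, An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm, \emph{J. Sci. Comput.} 85 (2020).

\bibitem{DLP} D. Duan, H. Lyu and W. Powell, Poisson contingency tables, Gibbs permutations, and entropic optimal transport, arXiv:2610.14616.

\bibitem{Gal} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.

\bibitem{HNP} J. Z.-G. Hiew, L. Nenna and B. Pass, An ordinary differential equation for entropic optimal transport and its linearly constrained variants, arXiv:2403.20238.

\bibitem{Lel} R. Lelotte, An external dual charge approach to the optimal transport with Coulomb cost, arXiv:2208.14762.

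\bibitem{Mer} N. D. Mermin, Crystalline order in two dimensions, \emph{Phys. Rev.} 176 (1968).

\bibitem{NP} L. Nenna and B. Pass, An ODE characterisation of multi-marginal optimal transport with pairwise cost functions, arXiv:2212.12492.

\bibitem{NW} M. Nutz and J. Wiesel, Entropic optimal transport: convergence of potentials, \emph{Probab. Theory Related Fields} 184 (2022).

\bibitem{Tho} E. Thoma, Overcrowding and separation estimates for the Coulomb gas, \emph{Comm. Pure Appl. Math.} 77 (2024).

\end{thebibliography}

\end{document}
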